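# Nonparametric Estimation of the Intraday Drift of a Fractional Volatility from One Price per Day

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-autonomous fractional stochastic volatility model in which the drift $\rho_0$ of the log-volatility has a period of one day. The volatility is latent, and a single price path is observed during $N$ days. We prove that there is no aliasing: for every Hurst parameter $H\in(0,1)$, the daily returns alone determine the whole intraday function $\rho_0\in\mathbb L^2$. On trigonometric spaces of any fixed dimension, a minimum distance estimator has a risk of order $N^{-1}+N^{2H-2}$, which cannot be improved by observing the volatility continuously. On Sobolev balls, the minimax risk lies between two negative powers of $\log N$. With $n$ prices per day, the minimax rate is obtained for all $(N,n)$, up to a logarithmic factor on one of its four terms.

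## 1 Introduction

Since Andersen and Bollerslev [3], the periodic variation of volatility within the trading day has been estimated by many methods. For nonparametric ones, see Christensen et al. [7] and Andersen et al. [4]. These estimators average statistics of returns recorded at the same time of day, so they see the pattern only at the resolution of the sampling grid. One expects finer details to be lost by aliasing, as in linear Gaussian models (Phillips [17]). Fractional volatility models (Comte and Renault [8], Gatheral et al. [10]) have their own inference theory. See Bolko et al. [5] on moment estimators, Chong et al. [6] on minimax rates, and Zhang and Xiao [21] on local asymptotic normality. That theory concerns finitely many parameters of autonomous models.

Periodicity and fractional noise are combined in Marie [15], Subsection 4.4, where the periodic drift of a fractional volatility is estimated nonparametrically from one long path. That method requires the volatility to be observed continuously and the other parameters to be known. For $H>1/2$ its justification is heuristic: days are discarded until the remaining ones are nearly independent. The present paper asks what can be learnt about this drift from prices.

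Consider the model
$$dP_t=\sigma_t\,dW_t,\qquad \sigma_t=\sigma_0\exp\Big(\int_0^t\rho_0(s)\,ds+\upsilon B_t\Big).\tag{1}$$
Here $W$ is a Brownian motion, $B$ is a fractional Brownian motion of Hurst parameter $H\in(0,1)$, $\upsilon>0$, and $\rho_0$ is $1$-periodic. The positive variable $\sigma_0$ and the processes $B$ and $W$ are independent. For $H\geqslant1/2$ this is the volatility of [15], with $\rho_0$ shifted by $\upsilon^2/2$ when $H=1/2$. The price is driftless until Section 5, where the geometric price equation of [15] is treated.

The main result (Theorem 5) is that **the daily returns $r_k=P_{k+1}-P_k$ determine $(\rho_0,\upsilon,H)$**, with an explicit stability inequality. It leads to an estimator computed from $r_0,\dots,r_{N-1}$ only. On trigonometric polynomials of any fixed degree, its risk has the order
$$v_N:=N^{-1}+N^{2H-2},$$
which is optimal even when $\sigma$ is observed continuously.

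On a Sobolev ball of order $\beta$, with $n$ prices per day, the minimax risk is of order
$$N^{2H-2}+N^{-\frac{\beta}{\beta+1-H}}+(nN)^{-\frac{2\beta}{2\beta+3}}+n^{-2\beta},$$
up to a power of $\log(nN)$ on the last term (Theorem 10). This logarithm cannot be dropped. For fixed $n$, the risk does tend to zero, at a logarithmic speed.

The identification rests on the mixed moments $\mathbb E[\prod_kV_k^{p_k}]$ of the daily integrated variances $V_k$, with $\sum_kp_k=0$. We compute them by a Cameron–Martin shift, as is customary for multiplicative chaos (Rhodes and Vargas [18]). The case $H=1/2$ uses a factorization argument in the spirit of Kotlarski [13]. Non-Gaussianity is already known to remove the ambiguity due to subsampling in vector autoregressions (Tank et al. [19]). State-dependent coefficients of diffusions can also be recovered at low frequency (Gobet et al. [11]). The combination of logarithmic stability and exponential instability found here parallels the Calderón problem [1, 2, 14]. We know of no earlier result recovering an intraday volatility function from daily returns.

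The two logarithmic exponents obtained below do not match. The constants grow very fast with the dimension, so no claim is made about practical sample sizes. Leverage and mean reversion are not treated.

Section 2 defines the estimator. Section 3 contains the stability inequality and the risk bounds. Section 4 gives the minimax rates at any sampling frequency, and Section 5 deals with geometric prices.

**Notations.**

- $\|\cdot\|_2$ is the norm of $\mathbb L^2([0,1])$, and $\|\cdot\|_{\mathbb L^p}$ is the norm of a random variable.
- If $g$ has Fourier coefficients $g_l$, then $\|g\|_{(s)}^2:=\sum_l(1\vee|l|)^{2s}|g_l|^2$.
- For $\beta\in\mathbb N^*$, $\mathbb W^\beta:=\{g:\|g\|_{(\beta)}\leqslant\Lambda\}$. For $m\geqslant1$, $\mathcal S_m$ is the set of trigonometric polynomials $g$ of degree at most $m$ with $\|g\|_2\leqslant\Lambda$.
- $\mathcal L\nu(z):=\int e^{zt}\nu(dt)$ for a compactly supported measure $\nu$, and $\mathcal Lg(z):=\int_0^1e^{zt}g(t)\,dt$ for a function $g$.
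- $C$ and $c$ are positive constants which may change from line to line. They may depend on $\Lambda$, $\beta$, the set $\mathcal K$ below and the true $(\upsilon,H)$. Throughout, $N\geqslant2$.

## 2 A minimum distance estimator of the map $\rho_0$

**Assumption 1.** The function $\rho_0$ belongs to a known compact subset $\mathcal R$ of $\{\rho\in\mathbb L^2:\|\rho\|_2\leqslant\Lambda\}$. The pair $(\upsilon,H)$ belongs to a known compact rectangle $\mathcal K\subset(0,\infty)\times(0,1)$.

Extend $B$ to $\mathbb R$. For a parameter $\theta=(\rho,\upsilon,H)$, set
$$G:=2\upsilon B,\qquad G^k_t:=G_{k+t}-G_k,\qquad a:=2\upsilon^2,\qquad\gamma(t):=a|t|^{2H},$$
so that ${\rm cov}(G_s,G_t)=\gamma(s)+\gamma(t)-\gamma(t-s)$. Set also
$$\mu:=2\int_0^1\rho(s)\,ds,\qquad w(t):=\exp\Big(2\int_0^t\rho(s)\,ds-\mu t\Big).$$
The function $w$ is periodic and $w(0)=1$. We identify $\theta$ with $(w,\mu,\upsilon,H)$. The stability estimates use only the bounds $|\mu|\leqslant2\Lambda$ and $\|(\log w)'\|_2\leqslant2\Lambda$, which imply $c\leqslant w\leqslant C$.

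We use the Cameron–Martin theorem in the following form. Let $f$ be compactly supported and in the Sobolev space of order $H+1/2$, with Fourier transform $\mathcal Ff$. Then the increments of $G+f$ have density $\exp(\zeta-\mathbb E[\zeta^2]/2)$ with respect to those of $G$. The variable $\zeta$ is centered Gaussian and linear in $f$, with
$${\rm cov}(\zeta,G_t)=f(t)-f(0),\qquad\mathbb E[\zeta^2]=C\int|\mathcal Ff(x)|^2|x|^{2H+1}dx.$$

### 2.1 The objective function

Let $V_k:=\int_k^{k+1}\sigma_t^2dt$. Then $r_k=\sqrt{V_k}\,\xi_k$, where the $\xi_k$ are independent standard normal variables, independent of $\sigma$. Hence
$$Y_k:=\log r_k^2=\log\sigma_0^2+\mu k+G_k+\lambda_k+\log\xi_k^2,\qquad\lambda_k:=\log\int_0^1w(t)e^{\mu t+G_t^k}dt.\tag{2}$$
The increments of $Y$ are stationary and do not involve $\sigma_0$.

For $\mathbf k\in\mathbb N^4$ and $\mathbf u\in[-1,1]^4$, write $|\mathbf k|:=\max_jk_j$ and
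$$\Phi_\theta(\mathbf k,\mathbf u):=\mathbb E_\theta\big[e^{i\sum_ju_j(Y_{k_j}-Y_0)}\big],\qquad\widehat\Phi_N(\mathbf k,\mathbf u):=\frac1N\sum_{0\leqslant l<N-|\mathbf k|}e^{i\sum_ju_j(Y_{l+k_j}-Y_l)}.$$
The objective function is $\theta\mapsto\|\widehat\Phi_N-\Phi_\theta\|_*$, where
$$\|\Phi\|_*:=\sup_{\mathbf k,\mathbf u}\,(1+|\mathbf k|)^{-10}|\Phi(\mathbf k,\mathbf u)|.$$
Fitting joint characteristic functions is a classical method for time series (Feuerverger [9]).

### 2.2 The minimum distance estimator

Let $\widehat\theta_N=(\widehat\rho_N,\widehat\upsilon_N,\widehat H_N)$ be a measurable minimizer of the objective function on $\mathcal R\times\mathcal K$. It exists because $\theta\mapsto\Phi_\theta$ is continuous, by Lemma 4 below. No day is discarded. The dependence between days is handled by the next lemma (compare Norros and Saksman [16]).

**Lemma 2.** *Let $F$ and $F'$ be square integrable functions of the increments of $B$ on $[x,x+D]$ and on $[x+l,x+l+D]$, where $l\geqslant3D$. Then*
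$$|{\rm cov}(F,F')|\leqslant C|2H-1|\,(l/D)^{2H-2}\|F\|_{\mathbb L^2}\|F'\|_{\mathbb L^2}.$$

*Proof.* The maximal correlation between the $\sigma$-fields of two jointly Gaussian families equals the maximal correlation between their linear spans (Janson [12], Chapter 10). By scaling, we may therefore take $D=1$ and let $F,F'$ be Wiener integrals of step functions $f,g$. Their covariance is
$$H(2H-1)\iint_{[0,1]^2}f(s)g(t)(l+t-s)^{2H-2}ds\,dt.$$
The function $t^{j+1}/(j+1)$ on $[0,1]$ has an extension with Cameron–Martin norm at most $C(1+j)$. Thus $|\int f(t)t^jdt|\leqslant C(1+j)\|F\|_{\mathbb L^2}$, and likewise for $g$. Expand the kernel in powers of $(t-s)/l$. The result follows because $\sum_j(1+j)^3(2/l)^j$ is bounded for $l\geqslant3$. ∎

**Proposition 3.** *Let $\theta_0$ be the true parameter. Under Assumption 1,*
$$\mathbb E[\|\widehat\Phi_N-\Phi_{\theta_0}\|_*^2]\leqslant Cv_N\qquad\text{and}\qquad\mathbb E[\|\Phi_{\widehat\theta_N}-\Phi_{\theta_0}\|_*^2]\leqslant Cv_N.$$

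*Proof.* Fix $\mathbf k$ and let $D=1+|\mathbf k|$. On $[-1,1]^4$, every smooth function $\varphi$ satisfies $\sup|\varphi|^2\leqslant C\sum_{\alpha\in\{0,1\}^4}\int|\partial^\alpha\varphi|^2$.

Each summand of $\partial^\alpha\widehat\Phi_N$ has $\mathbb L^2$ norm at most $CD^4$. It depends only on the increments of $B$ and the $\xi_k$ in a window of length $D$. Integrating out the $\xi_k$ and applying Lemma 2 bounds the variance of $\partial^\alpha\widehat\Phi_N$ by $CD^{10}v_N$. Its squared bias is at most $CD^{10}/N^2$.

Multiplying by $D^{-20}$ and summing over $\mathbf k$ gives the first bound. The second one follows from the definition of $\widehat\theta_N$ and the triangle inequality. ∎

For two parameters $\theta_1,\theta_2$, we write from now on
$$h:=\log\frac{w_1}{w_2},\qquad\eta:=\|h\|_\infty,\qquad\varepsilon:=\|\Phi_{\theta_1}-\Phi_{\theta_2}\|_*,$$
$$d:=|\mu_1-\mu_2|+|\upsilon_1-\upsilon_2|+|H_1-H_2|.$$
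Note that $\eta\leqslant\|h'\|_2\leqslant C$.

**Lemma 4.** *One has $\varepsilon\leqslant C(\eta+d)$. Moreover, $d\leqslant M^C\varepsilon+M^{-c}\eta$ for every integer $M\geqslant C$.*

*Proof.* Build all the fractional Brownian motions from one white noise, through the harmonizable representation. Then $\partial_HB$ is Gaussian, has stationary increments, and satisfies $\|\partial_HB_t\|_{\mathbb L^2}\leqslant C|t|^H(1+|\log|t||)$.

A derivative of $\lambda_k$ with respect to a parameter is the average of the derivative of the exponent, under a density bounded by $C\exp(2\sup_{[0,1]}|G^k|)$. So $\lambda_k$ is a bounded Lipschitz function of $(\log w,\mu,\upsilon,H)$ with values in each $\mathbb L^p$. The same holds for $Y_k-Y_0$, with constant $Ck$. This proves the first claim.

The difference of the two characteristic functions of $Y_M-Y_0$ is at most $CM^{10}\varepsilon$ on $[-1,1]$. Its third derivative is at most $CM^4(\eta+d)$. Finite differences with step $M^{-6}$ show that the two means, and the two variances, differ by at most
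$$CM^{23}\varepsilon+CM^{-1}(\eta+d).$$
By (2), the mean is $\mu M$ and the variance is
$$4\upsilon^2M^{2H}+2\mathbb E[G_M(\lambda_M-\lambda_0)]+\mathbb E[(\lambda_M-\lambda_0)^2]+\pi^2.$$
Its logarithm equals $\log(4\upsilon^2)+2H\log M$, plus a term whose Lipschitz constant is at most $CM^{-c}$. Using this at $M$ and at $2M$ gives
$$d\leqslant C\log M\,\big(M^{23}\varepsilon+M^{-c}(\eta+d)\big).$$
The second claim follows for large $M$, after decreasing $c$. ∎

## 3 Identifiability and risk bounds

For $g\in\mathbb L^2$, let $g^\circ:=g-\int_0^1g$ and define the *frequency* of $g$ by
$$\mathfrak f(g):=\|g^\circ\|_2/\|g^\circ\|_{(-1)}\in[1,\infty),$$
with $\mathfrak f(g):=1$ if $g^\circ=0$.

**Theorem 5.** *Let $\|\rho_i\|_2\leqslant\Lambda$ and $(\upsilon_i,H_i)\in\mathcal K$ for $i=1,2$. Then*
$$\|\rho_1-\rho_2\|_2+|\upsilon_1-\upsilon_2|+|H_1-H_2|\leqslant\exp\big(C\,\mathfrak f(\rho_1-\rho_2)^{10}\big)\,\|\Phi_{\theta_1}-\Phi_{\theta_2}\|_*,$$
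*where $C$ depends only on $\Lambda$, $\mathcal K$ and $(\upsilon_1,H_1)$. In particular, the law of the sequence $(|r_{k+1}/r_k|)_{k\geqslant0}$ determines $(\rho_0,\upsilon,H)$ in $\mathbb L^2\times(0,\infty)\times(0,1)$.*

**Corollary 6.** *Under Assumption 1:*

1. *If $\mathcal R=\mathcal S_m$, then $\mathbb E[\|\widehat\rho_N-\rho_0\|_2^2]\leqslant e^{Cm^{10}}v_N$.*
2. *If $\mathcal R=\mathbb W^\beta$, then*
$$\mathbb E[\|\widehat\rho_N-\rho_0\|_2^2]\leqslant C\min_{m\geqslant1}\big\{m^{-2\beta}+e^{Cm^{10}}v_N\big\}\leqslant C(\log N)^{-\beta/5}.$$

*Proof.* Let $g=\widehat\rho_N-\rho_0$. In the first case $\mathfrak f(g)\leqslant m$, so Theorem 5 and Proposition 3 conclude.

In the second case, the same argument applies on the event $\{\mathfrak f(g)\leqslant m\}$. On its complement, the interpolation inequality $\|g^\circ\|_2^{\beta+1}\leqslant\|g^\circ\|_{(-1)}^\beta\|g^\circ\|_{(\beta)}$ gives $\|g^\circ\|_2\leqslant2\Lambda m^{-\beta}$. Lemma 4, with a fixed $M$, bounds $|\int g|$ by $C(\varepsilon+\|g^\circ\|_2)$. Finally, take $m$ to be a small multiple of $(\log N)^{1/10}$. ∎

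**Remark.** The order $v_N$ is optimal on $\mathcal S_m$, even if $(P,\sigma)$ is observed on all of $[0,N]$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$. The squared Cameron–Martin norms of $t\chi(t/N)$ and $\sin(2\pi t)\chi(t/N)$ are at most $CN^{2-2H}$ and $CN$. So the alternatives $\rho=cN^{H-1}$ and $\rho=cN^{-1/2}\cos(2\pi t)$ are at bounded Kullback divergence from $\rho=0$. Le Cam's two-point bound then gives a minimax risk of at least $cv_N$. In particular, for $H>1/2$, no fixed gap between observation days can restore a variance term of order $m/N$.

Three lemmas are needed for Theorem 5. The first one is a standard quantitative form of analytic continuation.

**Lemma 7.** *Let $\varphi$ be entire, and let $I\subset\mathbb C$ be a segment centered at $0$, of half-length $r\leqslant1$. For every $j\in\mathbb N$,*
$$\sup_{|z|\leqslant1}|\varphi|\leqslant2^{-j}\sup_{|z|\leqslant6}|\varphi|+(3/r)^j\sup_I|\varphi|.$$

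*Proof.* Let $T$ be the Taylor polynomial of $\varphi$ of degree $j$. By Cauchy's estimates, $|\varphi-T|(z)\leqslant\frac15(|z|/6)^j\sup_{|z|\leqslant6}|\varphi|$ for $|z|\leqslant1$. By Bernstein's growth inequality for polynomials, $\sup_{|z|\leqslant1}|T|\leqslant(3/r)^j\sup_I|T|$. Combining the two bounds gives the claim. ∎

For the second lemma, assume that $\theta_1$ and $\theta_2$ have the same $(\mu,\upsilon,H)$. We use the following terms.

- A *configuration* is a set $S\subset\mathbb Z$ of at most five days, at mutual distances at least $3$, with real *charges* $p=(p_k)_{k\in S}$ such that $|p_k|\leqslant4$. It is *neutral* if $\sum_kp_k=0$.
- A *field* is a family $f=(f_k)_{k\in S}$ of functions on $[0,1]$ vanishing at $0$. We write $[f]$ for the largest of their Sobolev norms of order $H+1/2$. Up to constants, this norm dominates the uniform norm and is dominated by the $C^2$ norm. Also $[\gamma]<\infty$.
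- The field $\iota$ is given by $\iota_k(t)=t$. The field generated by $p$ is
$$f_k^p(t):=-\sum_{l\in S}p_l\big(\gamma(k-l+t)-\gamma(k-l)\big).$$

Finally, set
$$\mathcal Z_i(p,f):=\mathbb E\Big[\prod_{k\in S}\Big(\int_0^1w_i(t)e^{G_t^k+f_k(t)}dt\Big)^{p_k}\Big],\qquad\Delta:=\mathcal Z_1-\mathcal Z_2.$$

**Lemma 8.** *Let $K\geqslant1$ and $[f],[g]\leqslant K$.*

1. *The map $z\mapsto\Delta(zp,g+zf)$ extends from $\mathbb R$ to an entire function, bounded by $\eta\exp(CK^2(1+|z|^2))$.*
2. *The derivatives of $\Delta$ of order at most two with respect to $(p,f)$ are bounded by $\eta e^{CK}$. Perturbations of $f$ are measured here in the uniform norm.*
3. *If $p$ is neutral, $[f^p]\leqslant K$ and $S$ has diameter $D\geqslant3$, then for every $j\in\mathbb N$,*
$$|\Delta(p,\mu\iota+f^p)|\leqslant\eta e^{CK^2}2^{-j}+(CD)^{j+10}\varepsilon.$$

*Proof.* (1) Extend each $f_k$ to a function supported in $[-1,2]$, translate it by $k$, and add the results. The Cameron–Martin theorem gives, for real $z$,
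$$\mathcal Z_i(zp,g+zf)=\mathbb E\big[e^{z\zeta-z^2\mathbb E[\zeta^2]/2}\,e^{zU_i}\big],\qquad U_i:=\sum_kp_k\log\int_0^1w_ie^{G^k+g_k},$$
with $\mathbb E[\zeta^2]\leqslant CK^2$. Moreover $|U_1-U_2|\leqslant C\eta$ and $|U_i|\leqslant C(K+\sum_k\sup_{[0,1]}|G^k|)$. These suprema have Gaussian tails, which proves the claim.

(2) Interpolate by $w_2e^{sh}$, $s\in[0,1]$. Differentiating in $s$ multiplies the product by $\sum_kp_k\langle h\rangle_k$, where $\langle\cdot\rangle_k$ is the average under the normalized $k$-th integrand. This factor and its derivatives in $(p,f)$ are $O(\eta)$. The product and its derivatives are bounded by $e^{CK}$ in $\mathbb L^1$.

(3) Since $p$ is neutral, ${\rm cov}(G_t^k,\sum_lp_lG_l)=f_k^p(t)$. Hence
$$\mathbb E_{\theta_i}\Big[\prod_kV_k^{zp_k}\Big]=\exp\Big(z\mu\sum_kkp_k-z^2\sum_{k<l}p_kp_l\gamma(l-k)\Big)\,\mathcal Z_i(zp,\mu\iota+zf^p)$$
for real $z$, and then for complex $z$ by analyticity.

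Take $z$ purely imaginary with $|z|\leqslant1/(4D)$. The exponential factor has modulus at least $c$. So does $\prod_k\mathbb E[|\xi_k|^{2zp_k}]$, because the Gamma function does not vanish. The left-hand side multiplied by this product is a value of $\Phi_{\theta_i}$ with $|\mathbf k|\leqslant D$. Therefore $|\Delta(zp,\mu\iota+zf^p)|\leqslant CD^{10}\varepsilon$ on this segment. Lemma 7 and (1) conclude. ∎

The third lemma inverts a linear transform from its values at integers.

**Lemma 9.** *Let $H\neq1/2$. There is a nondegenerate interval $J\subset[1,2]$ such that the following holds for all large $K$. Let $\nu$ be a signed measure on $[-1,1]$, of total variation at most $1$, and let*
$$F(k):=\int e^{\gamma(k)-\gamma(k+y)}\nu(dy).$$
*If $|F(k)|\leqslant\exp(-K^{3/2})$ for all integers $k\in[K,2K]$, then $|\mathcal L\nu|\leqslant\exp(-K^{0.95})$ on $J$.*

*Proof.* Write $(x+y)^{2H}=x^{2H}(1+y/x)^{2H}$. Then $F$ extends holomorphically to $\{|x|>1\}$ on the Riemann surface of the logarithm, and $|F(x)|\leqslant\exp(C|x|^{2H-1})$ for $|x|\geqslant2$. In particular, $|F|\leqslant A:=\exp(CK^{(2H-1)_+})$ on $\Sigma:=\{2<|x|<4K\}$.

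Let $k_0=\lfloor3K/2\rfloor$ and $j=\lfloor K/10\rfloor$, and interpolate $F$ at $k_0,\dots,k_0+j$. On the disc $|x-k_0|\leqslant j$, the Lagrange polynomial is at most $(4e)^j\exp(-K^{3/2})$. Hermite's formula on the circle $|x-k_0|=K$ bounds the remainder by $2A(2/9)^{j+1}$. So $|F|\leqslant e^{-cK}$ on this disc.

In the variable $\log x$, the set $\Sigma$ is a strip of width $\log(2K)$, and the previous disc contains a disc of radius $c$. Consider a point with $3\leqslant|x|\leqslant K$ and $0\leqslant\arg x\leqslant2\pi$. It is reached by a chain of $O(\log\log K)$ discs whose radii are a fixed fraction of their distance to the boundary of the strip. The three circles theorem gives, at such a point,
$$|F(x)|\leqslant A\exp\big(-cK(\log K)^{-C}\big)\leqslant\exp(-K^{0.96}).\tag{3}$$

Let $\vartheta=2\pi$ if $H<1/2$, and $\vartheta=\pi/H$ if $H>1/2$. Let $\mathcal C$ be the contour which comes from infinity along $\arg x=\vartheta$, follows $|x|=3$, and returns to infinity along $\arg x=0$. For $z\in[1,2]$, the function $\exp(-ax^{2H}-zx)$ decays exponentially along both rays and their translates by $y\in[-1,1]$. By Fubini's and Cauchy's theorems,
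$$\int_{\mathcal C}F(x)e^{-ax^{2H}-zx}dx=I(z)\,\mathcal L\nu(z),\qquad I(z):=\int_{\mathcal C}e^{-ax^{2H}-zx}dx.$$
By (3), the left-hand side is at most $C\exp(-K^{0.96})+Ce^{-K/2}$.

It remains to see that the analytic function $I$ is not identically zero. Shrink $\mathcal C$ to the two full rays. If $H<1/2$, then $I$ is the Laplace transform of the nonzero function $\exp(-at^{2H})-\exp(-ae^{4\pi iH}t^{2H})$. If $H>1/2$, then $I$ is entire and
$$I(0)=(1-e^{i\pi/H})\int_0^\infty e^{-at^{2H}}dt\neq0.$$
So $|I|\geqslant c$ on some interval $J\subset[1,2]$. ∎

*Proof of Theorem 5.* There are five steps. Write $L_i:=\mathcal Lw_i$ and $\mathfrak f:=\mathfrak f(\rho_1-\rho_2)$.

**Step 1. Reduction.** Suppose first that $d=0$ and $\eta>0$. We shall prove the following claim.

> *For all large $R$, if $\varepsilon\leqslant\eta\exp(-R^{10})$, then there is a real number $\alpha$ with $|\alpha|\leqslant C\eta$ and*
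> $$\sum_{|l|\leqslant R}|L_1(2\pi il)-e^\alpha L_2(2\pi il)|^2\leqslant C\|h'\|_2^2/R^2.\tag{4}$$

Assume the claim. The periodic function $w_1-e^\alpha w_2$ has a derivative of $\mathbb L^2$ norm at most $C\|h'\|_2$. So (4) and Parseval's identity give $\|w_1-e^\alpha w_2\|_2\leqslant C\|h'\|_2/R$, and thus $\|h-\alpha\|_2\leqslant C\|h'\|_2/R$.

Since $h'=2(\rho_1-\rho_2)^\circ$, we have $\mathfrak f=\|h'\|_2/(2\pi\|h^\circ\|_2)$. Hence $R\leqslant C\mathfrak f$. The hypothesis of the claim must therefore fail when $R$ is a large multiple of $\mathfrak f$. This means that
$$\eta\leqslant\exp(C\mathfrak f^{10})\,\varepsilon.$$

In general, apply this bound to $\theta_1$ and $(w_2,\mu_1,\upsilon_1,H_1)$. By the first part of Lemma 4, $\eta\leqslant\exp(C\mathfrak f^{10})(\varepsilon+Cd)$. The second part, with $\log M$ a large multiple of $\mathfrak f^{10}$, then gives $\eta+d\leqslant\exp(C\mathfrak f^{10})\varepsilon$. The theorem follows because $\|h'\|_2\leqslant2\pi\mathfrak f\eta$.

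From now on, $d=0$ and the hypothesis of the claim holds. Set $K:=R^{10/9}$ and $M:=\lceil\exp(K^2)\rceil$, so that $\varepsilon\leqslant\eta\exp(-K^9)$.

**Step 2. Changing the trend when $H>1/2$.** Let $p$ be a neutral configuration of three days in $[0,M]$, with $|p_k|\leqslant1/M$. We show that
$$|\Delta(p,\kappa\iota+f^p)|\leqslant\eta\exp(-cK^{4.4})\qquad\text{whenever }|\kappa-\mu|\leqslant1.\tag{5}$$

Let $M':=\lceil\exp(K^{4.4})\rceil$ and $b:=(\kappa-\mu)/(2\gamma'(M'))=O(M'^{\,1-2H})$. Add to $p$ the charge $b$ at $M'$ and the charge $-b$ at $-M'$. Call the resulting configuration $q$. On the three original days,
$$f^q=f^p+(\kappa-\mu)\iota+O(M/M').$$
Moreover $[f^q]\leqslant C$. Indeed $b\gamma'(2M')=O(1)$ and $\gamma'(M+1)/M=O(1)$, and by neutrality $p$ generates a field of size $O(M'^{\,2H-2})$ on the two new days.

Lemma 8(3) with $j=\lceil K^{4.4}\rceil$ gives
$$|\Delta(q,\mu\iota+f^q)|\leqslant C\eta2^{-j}+\eta\exp(CK^{8.8}-K^9).$$
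By Lemma 8(2), setting the two new exponents to zero and removing the error $O(M/M')$ from the field costs at most $C\eta(|b|+M/M')$. This proves (5).

**Step 3. A quadratic functional of $w$ when $H\neq1/2$.** Take an integer $k\in[K,2K]$ and $x\in\{-M,M\}$. Let $p$ carry the charges $1,1,-2$ at the days $0,k,x$. Set $\widetilde f:=f^p+2\gamma'(x)\iota$. By Taylor's formula, $[\widetilde f-\overline f]\leqslant CKM^{2H-2}$, where
$$\overline f_0(t)=\gamma(k)-\gamma(k-t)-\gamma(t),\qquad\overline f_k(t)=\gamma(k)-\gamma(k+t)-\gamma(t),\qquad\overline f_x=2\gamma.$$
Note that $[\overline f]\leqslant CK$.

Since ${\rm cov}(G_s^0,G_t^k)=\gamma(k+t)+\gamma(k-s)-\gamma(k)-\gamma(k+t-s)$,
$$\mathbb E\big[\exp(G_s^0+\overline f_0(s)+G_t^k+\overline f_k(t))\big]=e^{\gamma(k)-\gamma(k+t-s)}.$$
Let
$$A_i(\kappa):=\mathbb E\Big[\Big(\int_0^1w_i(t)e^{G_t+\kappa t+2\gamma(t)}dt\Big)^{-2}\Big].$$
Let $\nu_\kappa$ be the image under $(s,t)\mapsto t-s$ of the signed measure
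$$\big(A_1(\kappa)w_1(s)w_1(t)-A_2(\kappa)w_2(s)w_2(t)\big)e^{\kappa(s+t)}ds\,dt$$
on $[0,1]^2$. For $|\kappa-\mu|\leqslant1$, the measure $\nu_\kappa$ and its first two derivatives in $\kappa$ have total variation at most $C\eta$. Let $F_\kappa$ be the transform of $\nu_\kappa$ defined in Lemma 9.

If the factor of day $x$ were independent of the other two, then $\Delta(p,\kappa\iota+\overline f)$ would equal $F_\kappa(k)$. The error is a difference of two covariances. By bilinearity, it is a sum of two covariances, in each of which one argument is the difference between a factor for $w_1$ and the same factor for $w_2$. Such a difference has $\mathbb L^2$ norm at most $\eta e^{CK}$. Lemmas 2 and 8(2) therefore give
$$|\Delta(p,\kappa\iota+\widetilde f)-F_\kappa(k)|\leqslant\eta e^{CK}M^{2H-2}.\tag{6}$$

We next show that $|\Delta(p,\kappa\iota+\widetilde f)|\leqslant\eta M^{-2}$ for $\kappa=\mu\pm\delta$, with suitable $\delta$ and $x$. Let $j=\lceil K^{2.2}\rceil$.

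- If $H<1/2$, take $\delta=2\gamma'(M)$ and $x=\mp M$. Then $\kappa\iota+\widetilde f=\mu\iota+f^p$, and Lemma 8(3) applies directly.
- If $H>1/2$, take $\delta=M^{H-1}$ and $x=M$. For real $z$,
$$\Delta(zp,\kappa\iota+z\widetilde f)=\Delta\big(zp,(\kappa+2z\gamma'(M))\iota+f^{zp}\big).$$
This satisfies (5) when $|z|\leqslant1/(2M)$. By Lemmas 7 and 8(1), its value at $z=1$ is at most $\eta e^{CK^2}2^{-j}+\eta(6M)^j\exp(-cK^{4.4})$, which is less than $\eta M^{-2}$.

In both cases, (6) and Taylor's formula in $\kappa$ give
$$|F_\mu(k)|+|\partial_\kappa F_\mu(k)|\leqslant\eta e^{CK}\big(M^{2H-2}/\delta+\delta\big)\leqslant\eta e^{-cK^2}.$$
By Lemma 9,
$$|\mathcal L\nu_\mu|+|\partial_\kappa\mathcal L\nu_\mu|\leqslant C\eta\exp(-K^{0.95})\qquad\text{on }J.\tag{7}$$

**Step 4. Proof of the claim when $H\neq1/2$.** On $\mathbb R$, set $\psi:=\log(L_1/L_2)$. Then $|\psi|\leqslant\eta$ on the whole real line. We have
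$$\mathcal L\nu_\kappa(z)=A_2(\kappa)L_2(\kappa+z)L_2(\kappa-z)\big(e^{E(\kappa,z)}-1\big),$$
where
$$E(\kappa,z):=\log\frac{A_1(\kappa)}{A_2(\kappa)}+\psi(\kappa+z)+\psi(\kappa-z).$$
The derivatives of $E$ of order at most two are $O(\eta)$ on compact sets.

By (7), $E$ and $\partial_\kappa E$ are $O(\eta\exp(-K^{0.95}))$ on $\{\mu\}\times J$. Landau's interpolation inequality then gives $\partial_zE=O(\eta\tau)$ there, with $\tau:=\exp(-K^{0.95}/2)$. Now $(\partial_\kappa+\partial_z)E(\mu,z)$ equals $2\psi'(\mu+z)$ plus a constant. So there are real numbers $\alpha,\alpha'=O(\eta)$ such that
$$\psi(z)=\alpha+\alpha'z+O(\eta\tau)\qquad\text{on }\mu+J.$$

The entire function $L_1(z)-e^{\alpha+\alpha'z}L_2(z)$ is bounded by $C\eta e^{C|z|}$, and by $C\eta\tau$ on $\mu+J$. Recall that $R=K^{0.9}$. Apply Lemma 7 with $j=\lceil R\log R\rceil$, after a translation and a dilation by $8R$. This gives
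$$|L_1(z)-e^{\alpha+\alpha'z}L_2(z)|\leqslant\eta e^{-R}\qquad\text{for }|z|\leqslant7R.\tag{8}$$

At $z=\pm R$ we have $L_i(z)\geqslant c/R$ and $|\psi(z)|\leqslant\eta$. So (8) implies $|\alpha\pm\alpha'R|\leqslant2\eta$, whence $|\alpha'|\leqslant2\eta/R$. At $z=2\pi il$ with $|l|\leqslant R$, (8) now gives
$$|L_1(2\pi il)-e^\alpha L_2(2\pi il)|\leqslant C\eta R^{-1}|l|\,|L_2(2\pi il)|+\eta e^{-R}.$$
Since $\|w_2'\|_2\leqslant C$, this proves (4).

**Step 5. Proof of the claim when $H=1/2$.** Lemma 9 is not available here. We show instead that the logarithmic derivative of $L_1/L_2$ is almost an entire function.

The processes $(G_t^k)_{t\in[0,1]}$ are now independent, and $f_k^p(t)=2at\sum_{l>k}p_l$ for neutral $p$. Set
$$\Pi_i(u,v):=\mathbb E\Big[\Big(\int_0^1w_i(t)e^{G_t+(\mu+2av)t}dt\Big)^{u-v}\Big],\qquad\Psi:=\log(\Pi_1/\Pi_2).$$
For the charges $-u,u-v,v$ at the days $0,3,6$,
$$\mathcal Z_i(p,\mu\iota+f^p)=\Pi_i(0,u)\,\Pi_i(u,v)\,\Pi_i(v,0).$$
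By Lemma 8(3) with $j=\lceil R^9\rceil$, the function $\Psi(0,u)+\Psi(u,v)+\Psi(v,0)$ is $O(\eta e^{-cR^9})$ on $[-2,2]^2$. So is its gradient, by Lemma 8(2) and Landau's inequality. Up to an error of this size, we therefore have
$$\partial_1\Psi(u,v)=\partial_1\Psi(u,u)=X_0(u),\qquad\partial_2\Psi(u,v)=\partial_2\Psi(v,v)=-X_0(v),$$
where
$$X_0(u):=\mathbb E\left[\log\frac{\int_0^1w_1(t)e^{G_t+(\mu+2au)t}dt}{\int_0^1w_2(t)e^{G_t+(\mu+2au)t}dt}\right].$$
By the Cameron–Martin theorem, $X_0$ is entire and bounded by $\eta\exp(C(1+|u|^2))$.

Since $\Pi_i(v+1,v)=L_i(\mu+a+2av)$, it follows that
$$L_1'/L_1-L_2'/L_2=X+O(\eta e^{-cR^9})\qquad\text{on }[\mu+a,\mu+3a],$$
where $X(\mu+a+2av):=(X_0(v+1)-X_0(v))/(2a)$. The function $T:=L_1'L_2-L_1L_2'-XL_1L_2$ is entire and bounded by $\eta\exp(C(1+|z|^2))$. Lemma 7 with $j=\lceil R^7\rceil$ gives
$$|T(z)|\leqslant\eta\exp(-R^4)\qquad\text{for }|z|\leqslant20R^3.\tag{9}$$

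We now choose a contour avoiding the zeros of $L_1$ and $L_2$. Let $\mathfrak m(z):=\max(1,e^{\Re z})$, and let $g\in\mathbb L^2$ be real. For $x\leqslant0$, Parseval's identity bounds the $\ell^2$ norm in $l$ of $\partial_x\mathcal Lg(x+i(2l+1)\pi)$ by $\|g\|_2\min(1,|x|^{-1})$. Integrate in $x$, and use the reflection $t\mapsto1-t$ for $x\geqslant0$. This gives
$$\sum_l\ \sup_{|x|\leqslant R^3}\big|(\mathcal Lg/\mathfrak m)(x+i(2l+1)\pi)\big|^2\leqslant C\|g\|_2^2\log^2R.$$
On the lines $|\Re z|=R^3$, the Cauchy–Schwarz inequality gives $|\mathcal Lg|\leqslant R^{-3/2}\|g\|_2\,\mathfrak m$.

By the pigeonhole principle, there is an integer $l\in[R^3,2R^3]$ with the following property. On the boundary $\mathcal C$ of the rectangle $\{|\Re z|\leqslant R^3,\ |\Im z|\leqslant(2l+1)\pi\}$,
$$|\mathcal Lg|\leqslant CR^{-1}\|g\|_2\,\mathfrak m\qquad\text{for }g\in\{w_1',\ w_2',\ w_1'-w_2'\}.$$
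Integration by parts gives $zL_i(z)=e^z-1-\mathcal L(w_i')(z)$, and $|e^z-1|\geqslant\mathfrak m(z)/2$ on $\mathcal C$. Hence, on $\mathcal C$,
$$|L_i|\geqslant cR^{-3}\qquad\text{and}\qquad|L_1/L_2-1|\leqslant C\|h'\|_2/R.$$

The principal logarithm of $L_1/L_2$ is thus defined on $\mathcal C$. By (9), it differs on $\mathcal C$ from a suitable primitive $\Xi$ of $X$ by at most $C\eta R^9\exp(-R^4)$. Consequently
$$|\Xi|\leqslant C\|h'\|_2/R\qquad\text{and}\qquad|L_1-e^\Xi L_2|\leqslant\eta e^{-R}$$
on $\mathcal C$. Both functions are entire, so both bounds hold inside $\mathcal C$ by the maximum principle. Evaluating them at the multiples of $2\pi i$ proves (4) with $\alpha=0$. ∎

## 4 Minimax rates at any sampling frequency

In this section, $\sigma_0=1$, the pair $(\upsilon,H)$ is known, and one observes $(P_{j/n})_{0\leqslant j\leqslant nN}$. Set
$$\mathfrak R_{N,n}:=\inf_{\widehat\rho}\sup_{\rho_0\in\mathbb W^\beta}\mathbb E[\|\widehat\rho-\rho_0\|_2^2],\qquad u_{N,n}:=N^{2H-2}+N^{-\frac\beta{\beta+1-H}}+(nN)^{-\frac{2\beta}{2\beta+3}}.$$

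**Theorem 10.** *For all $n\geqslant1$ and $N\geqslant2$,*
$$c\Big(u_{N,n}+n^{-2\beta}(\log nN)^{-2\beta(8+1/H)}\Big)\leqslant\mathfrak R_{N,n}\leqslant C\min\Big\{u_{N,n}+n^{-2\beta},\ (\log N)^{-\beta/5}\Big\}.$$

A discretization term is usually bounded from below by exhibiting two parameters with the same law. By Theorem 5, no such pair exists. The next lemma provides a substitute: the phase of a fast oscillation is almost invisible.

Fix an even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, such that $\|\chi^{(j)}\|_\infty\leqslant(Cj^2)^j$ for $j\geqslant1$. A Gevrey cutoff has these properties.

**Lemma 11.** *For every integer $q\geqslant2$, there are $\ell\asymp q^{-1-1/H}$ and $\omega\asymp q^7/\ell$ with the following property. Let $\mu=0$, $0<\alpha\leqslant1/2$ and*
$$w^\vartheta(\tfrac12+t):=1+\alpha\chi(t/\ell)\cos(\omega t+\vartheta),\qquad|t|\leqslant\tfrac12.$$
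*Then the laws of $(r_0,\dots,r_{N-1})$ under $w^0$ and $w^\pi$ are within $CN2^{-q}$ in total variation. The same $\ell$, $\omega$ and $C$ work for every smaller value of $\upsilon$.*

*Proof.* Replace $w^0$ by $w^\pi$ one day at a time. It suffices to bound the effect of one replacement by $C2^{-q}$. Let $V$ be the integrated variance of the day concerned.

The probability of an event is $\mathbb E[\varphi(V)]$, where $\varphi(v)$ is the $\mathcal N(0,v)$-measure of a set determined by the other returns. The function $\varphi$ is holomorphic and uniformly bounded on $\{|z-v|\leqslant v/2\}$. Hence
$$|\varphi^{(j)}(v)|\leqslant Cj!\,(2/v)^j.\tag{10}$$
Let $\delta:=q^{-1/H}/4$ and $\ell:=\delta/(32q)$.

**Step 1. A finite range component.** For a planar white noise $\mathcal W$ and a constant $c_0$ proportional to $\upsilon$,
$$G_t=c_0\int_0^\infty\!\!\int_{\mathbb R}\Big(\chi\Big(\frac{t-x}s\Big)-\chi\Big(\frac{-x}s\Big)\Big)s^{H-1}\,\mathcal W(dx,ds).$$
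Indeed, the right-hand side is Gaussian, is $H$-self-similar and has stationary increments. Define
$$G^\flat_t:=c_0\int_0^{\ell/4}\!\!\int_{\mathbb R}\chi\Big(\frac{t-x}s\Big)s^{H-1}\,\mathcal W(dx,ds),\qquad\overline G:=G-G^\flat.$$
The process $G^\flat$ is stationary, has variance $C\ell^{2H}$, and has range of dependence $\ell$. The process $\overline G$ is a function of $G_0^\flat$ and of the noise at scales $s>\ell/4$. It is smooth, and $\|\overline G^{(j)}_t\|_{\mathbb L^2}\leqslant\ell^H(C_1q^2/\ell)^j$ for $1\leqslant j\leqslant q+1$.

From now on, measure time from the middle of the day concerned, and let $I:=[-\delta,\delta]$. The former origin of time is at distance at least $1/2$ from the new one. Let $\widetilde G$ be an independent copy of $G^\flat$, and set
$$O:={\rm osc}_I\overline G+2\sup_I|G^\flat|+\sup_I|\widetilde G|,\qquad\Xi:=1+\max_{1\leqslant j\leqslant q}(C_1q^2/\ell)^{-j}\sup_I|\overline G^{(j)}|.$$
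The increments of $G^\flat$ and $\overline G$ have variance at most that of the increments of $G$. Since $q\delta^H\leqslant1$, Dudley's bound and Gaussian concentration give $\mathbb E[e^{2qO}]\leqslant C$. The inequality $\sup_I|g|\leqslant|g(0)|+\int_I|g'|$ gives $\|\Xi\|_{\mathbb L^{2q}}\leqslant Cq^3$.

**Step 2. Opening a gap.** For $1\leqslant i\leqslant q$, let $\chi_i(t):=\chi(|t|/\ell-5i)$ and $b_i:=\int\chi_ie^G$. The functions $\chi(\cdot/\ell),\chi_1,\dots,\chi_q$ have disjoint supports, contained in $[-\delta/2,\delta/2]$. For $S\subset\{1,\dots,q\}$, let $V_S:=V-\sum_{i\in S}b_i$. Then
$$V_S\geqslant V_*:=\int_{\delta/2\leqslant|t|\leqslant\delta}e^{G_t}dt,\qquad b_i/V_*\leqslant8\ell e^O/\delta.$$
By (10), the mixed difference of order $q$ satisfies
$$\Big|\sum_S(-1)^{|S|}\varphi(V_S)\Big|\leqslant Cq!\,(16\ell e^O/\delta)^q\leqslant C2^{-q}e^{qO}.$$
The term $S=\emptyset$ is $\varphi(V)$. So it suffices to show, for each $S\neq\emptyset$, that the function $\Psi(\vartheta):=\mathbb E[\varphi(V_S)]$ has oscillation at most $C4^{-q}$. Here $\vartheta$ is the phase on the day concerned.

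**Step 3. Translating inside the gap.** Let $i=\min S$. The integrand of $V_S$ vanishes for $(5i-1)\ell\leqslant|t|\leqslant(5i+1)\ell$. Thus
$$V_S=V^{\rm out}+\int\big(g_1(t)+g_2(t)\cos(\omega t+\vartheta)\big)e^{G_t^\flat}dt,$$
where $V^{\rm out}\geqslant V_*$ is the contribution of $|t|\geqslant(5i+1)\ell$, and
$$g_1:=(1-\chi_i)\mathbf 1_{\{|t|\leqslant5i\ell\}}e^{\overline G},\qquad g_2:=\alpha\chi(\cdot/\ell)e^{\overline G}.$$

The restriction of $G^\flat$ to $\{|t|\leqslant(5i-1)\ell\}$ is independent of $(\varphi,V^{\rm out},\overline G)$. By stationarity, it may be replaced by $\widetilde G_{\cdot+\vartheta/\omega}$. After a change of variable, $\Psi(\vartheta)=\mathbb E[\varphi(V^{\rm out}+U(\vartheta))]$, where
$$U(\vartheta):=\int\big(g_1(t-\vartheta/\omega)+g_2(t-\vartheta/\omega)\cos(\omega t)\big)e^{\widetilde G_t}dt\geqslant0.$$

The phase now acts only on the smooth functions $g_1$ and $g_2$. For $j\leqslant q$, their derivatives of order $j$ are at most $(Cq^3\Xi/\ell)^je^{\overline G}$. Therefore, for $|\vartheta|\leqslant7$ and $\omega\geqslant7/\ell$,
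$$|U^{(j)}(\vartheta)|/V^{\rm out}\leqslant4e^O\big(Cq^3\Xi/(\ell\omega)\big)^j.$$
Apply Faà di Bruno's formula and (10). There are at most $q^q$ ordered partitions of $\{1,\dots,q\}$, so
$$|\Psi^{(q)}(\vartheta)|\leqslant C\big(Cq^4/(\ell\omega)\big)^q\,\mathbb E[\Xi^qe^{qO}]\leqslant C\big(Cq^7/(\ell\omega)\big)^q.$$
This is at most $C4^{-q}$ when $\omega$ is a large multiple of $q^7/\ell$. Since $\Psi$ is $2\pi$-periodic, its Fourier coefficient of index $l\neq0$ is at most $C4^{-q}|l|^{-q}$. Summing over $l$ gives the required bound on its oscillation. ∎

*Proof of Theorem 10.* The upper bound $C(\log N)^{-\beta/5}$ is Corollary 6. Three bounds remain.

**Step 1. The logarithmic lower bound.** Let $\rho^\vartheta:=\frac12(\log w^\vartheta)'$. Differentiation gives $\|\rho^\vartheta\|_{(\beta)}\leqslant C\alpha\ell^{1/2}\omega^{\beta+1}$. Since $w^0+w^\pi=2$, we also have $|\rho^0-\rho^\pi|\geqslant|(w^0)'|$, so that $\|\rho^0-\rho^\pi\|_2\geqslant c\alpha\ell^{1/2}\omega$.

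Take $\alpha=c\ell^{-1/2}(n\omega)^{-\beta-1}\leqslant1/2$. The two functions $n\rho^0(n\,\cdot)$ and $n\rho^\pi(n\,\cdot)$ belong to $\mathbb W^\beta$, and their distance is at least $c(n\omega)^{-\beta}$. By self-similarity, the observations are, up to a constant factor, $nN$ daily returns with $\upsilon$ replaced by $\upsilon n^{-H}$. For $q=\lceil C\log(nN)\rceil$, Lemma 11 bounds the total variation distance by $1/2$. Le Cam's two-point bound gives $\mathfrak R_{N,n}\geqslant c(n\omega)^{-2\beta}$, and $\omega\asymp q^{8+1/H}$.

**Step 2. The lower bound $u_{N,n}$.** The term $N^{2H-2}$ comes from the remark after Corollary 6. For the other two, let $\phi\neq0$ be smooth and supported in $(0,1)$, and let $1/b\geqslant8$ be an integer. Consider $\mu=0$ and
$$\log w(t)=\kappa b^{\beta+1}\sum_{0\leqslant i<1/b}s_i\,\phi(t/b-i),\qquad s_i\in\{0,1\}.$$
For small $\kappa$, the corresponding drifts belong to $\mathbb W^\beta$.

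Their Kullback divergence from $\rho=0$ admits two bounds. Revealing the volatility and using the Cameron–Martin theorem gives $C\kappa^2Nb^{2\beta+1-2H}$. Revealing $G$ makes the returns independent and Gaussian, which gives $C\kappa^2nNb^{2\beta+2}$. One of the two is at most $C\kappa^2/b$ when
$$b\asymp b_*:=\max\big\{N^{-1/(2\beta+2-2H)},\ (nN)^{-1/(2\beta+3)}\big\}.$$
The Varshamov–Gilbert bound provides $2^{1/(8b)}$ such drifts at mutual distances at least $c\kappa b^\beta$. For small $\kappa$, Fano's inequality gives $\mathfrak R_{N,n}\geqslant cb_*^{2\beta}$ (see Tsybakov [20], Chapter 2).

**Step 3. The polynomial upper bound.** We may assume $n\geqslant\beta+3$, since the bound is otherwise trivial. Let $Y_j^n:=\log(P_{(j+1)/n}-P_{j/n})^2$. Up to an additive constant, its mean is $Q_{\rho_0}(j/n)$, where
$$Q_\rho(x):=\mathbb E\Big[\log\int_0^{1/n}\exp\Big(2\int_0^{x+t}\rho+G_t\Big)dt\Big].$$
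Let $\langle\cdot\rangle$ be the average under the normalized integrand, whose mean density is at most $Cn$. Then $Q_\rho'(x)=2\mathbb E[\langle\rho(x+\cdot)\rangle]$. Likewise, $Q_\rho^{(\beta+1)}(x)$ equals $2\mathbb E[\langle\rho^{(\beta)}(x+\cdot)\rangle]$ plus cumulants of lower derivatives of $\rho$, which are bounded. Thus $\|Q_\rho^{(\beta+1)}\|_2\leqslant C$ on $\mathbb W^\beta$.

Let $\rho_1,\rho_2\in\mathbb W^\beta$ and $g=\rho_1-\rho_2$. The derivative of $Q'_\rho(x)$ in the direction $g$ is $2\mathbb E[\langle g(x+\cdot)\rangle]$, plus a covariance bounded by $C\int_x^{x+1/n}|g|$. Integrating along the segment gives
$$\|Q_{\rho_1}'-Q_{\rho_2}'-2g\|_2\leqslant Cn^{-1}\|g\|_{(1)}\leqslant\|g\|_2+Cn^{-\beta},$$
by interpolation and Young's inequality. Hence
$$\|\rho_1-\rho_2\|_2\leqslant\|Q_{\rho_1}'-Q_{\rho_2}'\|_2+Cn^{-\beta}.\tag{11}$$

Take $b:=\max\{b_*,(\beta+3)/n\}\leqslant1$. For $x\in[0,1]$, let $a_j(x)$ be local polynomial weights, carried by the indices $j$ such that $[j/n,(j+1)/n]\subset[x,x+b]$. They satisfy $|a_j(x)|\leqslant C/(nb^2)$, and $\sum_ja_j(x)T(j/n)=T'(x)$ for every polynomial $T$ of degree at most $\beta$. Set
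$$\widehat q(x):=\frac1{N-1}\sum_{k=0}^{N-2}\sum_ja_j(x)Y^n_{kn+j}.$$
By Taylor's formula, the integrated squared bias of $\widehat q$ as an estimator of $Q'_{\rho_0}$ is at most $Cb^{2\beta}$.

The centered $k$-th summand has two parts. The first comes from $W$, is independent across days, and has variance at most $C/(nb^3)$. The second is a function of the increments of $G$ on $[k+x,k+x+b]$, with $\mathbb L^2$ norm at most $Cb^{H-1}$. By Lemma 2, its autocovariance at lag $k\geqslant3$ is at most $C|2H-1|k^{2H-2}$. Therefore
$$\mathbb E[\|\widehat q-Q_{\rho_0}'\|_2^2]\leqslant C\Big(b^{2\beta}+\frac{b^{2H-2}}N+\frac1{nNb^3}+v_N\Big)\leqslant C(u_{N,n}+n^{-2\beta}).$$
By (11), a minimizer of $\rho\mapsto\|Q_\rho'-\widehat q\|_2$ on $\mathbb W^\beta$ satisfies the same bound. ∎

Theorem 10 is sharp up to constants as soon as $n^{-2\beta}\leqslant u_{N,n}$. It also shows that a long record improves the resolution of the sampling grid by at most a power of $\log(nN)$.

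## 5 Application to geometric prices with an unknown drift

We return to the price equation of [15],
$$dS_t=S_t\big(b(t)\,dt+\sigma_t\,dW_t\big),$$
with $\sigma$ as in (1). The function $b$ is continuous, $1$-periodic and unknown. Only the closing prices $S_0,\dots,S_N$ are observed. With $\overline b:=\int_0^1b$, the log-returns are
$$x_k:=\log(S_{k+1}/S_k)=\overline b-V_k/2+\sqrt{V_k}\,\xi_k.$$

Let $\widehat k$ minimize $|x_{k+1}-x_k|$ over $0\leqslant k\leqslant N-2$. Draw independent standard normal variables $\widetilde\xi_k$, and set
$$\widetilde Y_k:=\begin{cases}\log(2|x_k|\widetilde\xi_k^{\,2})&\text{if }|x_k|>N,\\ \log(x_k-x_{\widehat k})^2&\text{otherwise,}\end{cases}$$
except that $\widetilde Y_{\widehat k}:=0$. Let $\widetilde\Phi_N$ and $\widetilde\rho_N$ be the objects of Section 2 computed from $\widetilde Y$.

**Proposition 12.** *Under Assumption 1, Corollary 6 holds for $\widetilde\rho_N$ with $v_N$ replaced by $v_N+N^{-H}\log N$, and with constants depending also on $\overline b$. In particular, the risk on $\mathbb W^\beta$ is at most $C(\log N)^{-\beta/5}$.*

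*Proof.* We may assume that $N$ is large. Let $Y_k^*:=\log(V_k\xi_k^2)$ if $V_k\leqslant1$, and $Y_k^*:=\log(V_k\widetilde\xi_k^{\,2})$ otherwise. The sequence $Y^*$ has the same law as $Y$.

Outside an event of probability $C/N$, for all relevant $k$,
$$N^{-2}\leqslant|\xi_k|\leqslant N,\qquad V_{k+1}\leqslant NV_k,\qquad|x_{k+1}-x_k|\geqslant N^{-2}\sqrt{V_k}.$$
The last inequality holds because $x_k$ is conditionally Gaussian with variance $V_k$. Assume these inequalities, and let $v:=\min_{k\leqslant N-2}V_k$.

If $v\leqslant1$, then $\min_k|x_{k+1}-x_k|\leqslant N^2\sqrt v$. It follows that $V_{\widehat k}\leqslant N^8v$ and $|x_{\widehat k}-\overline b|\leqslant N^8\sqrt v$. There are thus two kinds of good days.

- If $N^{22}v\leqslant V_k\leqslant N^{-6}$, then $x_k-x_{\widehat k}=\sqrt{V_k}\,\xi_k(1+O(1/N))$ and $|x_k|\leqslant N$.
- If $V_k\geqslant N^6$, then $2|x_k|=V_k(1+O(1/N))$.

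On both kinds, $|\widetilde Y_k-Y_k^*|\leqslant C/N$. On every other day $k\leqslant N-2$, the value $\log V_k$ lies in one of two intervals of length at most $22\log N$.

Let $\mathcal N$ be the number of these bad days. Then $\mathcal N^2$ is at most twice the number of pairs $(k,l)$ with $|\log V_k-\log V_l|\leqslant22\log N$. For $k\neq l$, the density of $G_k-G_l$ is bounded by $C|k-l|^{-H}$, and $\lambda_k-\lambda_l$ has Gaussian tails. By (2), each such pair has probability at most $C|k-l|^{-H}\log N$. Hence $\mathbb E[\mathcal N^2]\leqslant CN^{2-H}\log N$.

Each bad day affects at most five summands of $\widetilde\Phi_N(\mathbf k,\mathbf u)$. Proposition 3, applied to $Y^*$, therefore gives
$$\mathbb E[\|\widetilde\Phi_N-\Phi_{\theta_0}\|_*^2]\leqslant C(v_N+N^{-H}\log N).$$
The proof of Corollary 6 now applies unchanged. ∎

## References

1. K. Abraham and R. Nickl. On statistical Calderón problems. *Math. Stat. Learn.* 2, 2019.
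2. G. Alessandrini. Stable determination of conductivity by boundary measurements. *Appl. Anal.* 27, 1988.
3. T. G. Andersen and T. Bollerslev. Intraday periodicity and volatility persistence in financial markets. *J. Empirical Finance* 4, 1997.
4. T. G. Andersen, T. Su, V. Todorov and Z. Zhang. Intraday periodic volatility curves. *J. Amer. Statist. Assoc.* 119, 2024.
5. A. E. Bolko, K. Christensen, M. S. Pakkanen and B. Veliyev. A GMM approach to estimate the roughness of stochastic volatility. *J. Econometrics* 235, 2023.
6. C. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski. Statistical inference for rough volatility: minimax theory. *Ann. Statist.* 52, 2024.
7. K. Christensen, U. Hounyo and M. Podolskij. Is the diurnal pattern sufficient to explain intraday variation in volatility? A nonparametric assessment. *J. Econometrics* 205, 2018.
8. F. Comte and E. Renault. Long memory in continuous-time stochastic volatility models. *Math. Finance* 8, 1998.
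9. A. Feuerverger. An efficiency result for the empirical characteristic function in stationary time-series models. *Canad. J. Statist.* 18, 1990.
10. J. Gatheral, T. Jaisson and M. Rosenbaum. Volatility is rough. *Quant. Finance* 18, 2018.
11. E. Gobet, M. Hoffmann and M. Reiss. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2004.
12. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
13. I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 1967.
14. N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.
15. N. Marie. Nonparametric estimation for i.i.d. paths of a martingale driven model with application to non-autonomous financial models. *Finance Stoch.* 27, 2023. arXiv:2110.15637.
16. I. Norros and E. Saksman. Local independence of fractional Brownian motion. *Stochastic Process. Appl.* 119, 2009.
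17. P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *J. Econometrics* 1, 1973.
18. R. Rhodes and V. Vargas. Gaussian multiplicative chaos and applications: a review. *Probab. Surv.* 11, 2014.
19. A. Tank, E. B. Fox and A. Shojaie. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika* 106, 2019.
20. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
21. C. Zhang and W. Xiao. Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise. arXiv:2612.36936, 2026.
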